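\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{Def}{Definition}[section]
\newtheorem{Assumption}{Assumption}[section]
\newcommand{\dif}{\mathrm{d}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ha}{\hat\alpha}

\begin{document}
\title[A short proof for a Stackelberg reinsurance-investment game]
{A short proof of the corrected equilibrium of a Stackelberg
reinsurance-investment game under $\alpha$-maxmin mean-variance criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Guan, Liang and Song (2022) describe the equilibrium of a Stackelberg game
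between an insurer and a reinsurer with $\alpha$-maxmin mean-variance
preferences in Heston's model. This paper gives a short proof of a corrected
form of their result. One It\^o identity, used once for the mean and once for
the variance, reduces the problems of both agents to pointwise optimization.
We take strategies to be bounded, choose the worst and best models
time-consistently within a class of controlled growth, and assume that a
Riccati system is solvable up to the horizon. The premium problem also needs an
explicit Gaussian bound on the claim tails. We recover the excess-of-loss
treaty, the retention equation and, when the lower bound on the premium does not
bind, the premium equation. For $\alpha=1$ we also recover the investment
strategy and the value, up to misprints. For $\alpha<1$ the original formulas
solve the original extended HJB system, but the stated value is not the value of
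the stated strategy. Four Riccati equations replace the original three.
\end{abstract}
\maketitle

\section{Introduction}
A reinsurance treaty has a buyer, who decides how much of each claim to keep,
and a seller, who sets the price. \citet{CS18} model this as a Stackelberg
differential game led by the reinsurer. Mean-variance preferences are
time-inconsistent, so under them one looks for equilibrium strategies (see
\citet{BC10} and \citet{BKM17}). In that setting \citet{LLY17} show that the
insurer chooses an excess-of-loss treaty, and \citet{LY22} study a Stackelberg
game.

Ambiguity adds an optimization over models. \citet{LLX16} consider an insurer
who gives weight $\alpha$ to the worst model and weight $1-\alpha$ to the best
one. \citet{Pun18} and \citet{LQZ23} define robust equilibria in which the worst
model is itself chosen time-consistently. \citet{GLS22}, hereafter GLS, combine
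the $\alpha$-maxmin criterion with the Stackelberg game and stochastic
volatility. Their main result consists of Theorems 5.1 and 5.2 of the arXiv
version, to which all our comments refer. Their proof, the only one we know, goes
through a lemma on conditional increments, a verification theorem for an extended
Hamilton--Jacobi--Bellman (HJB) system, and a matrix Riccati equation.

This paper makes three contributions. (1) We replace that argument by a direct
one. After a deviation of length $\epsilon$, the criterion is the expected
integral of an explicit local gain, up to $O(\epsilon^{3/2})$. It remains to
optimize a few elementary functions. No dynamic programming is involved, and both
agents are treated at once. (2) We prove that an optimal premium exists as a
global maximizer, under a tail condition that is sharp for Rayleigh claims.
(3) We show that the result of GLS cannot be proved verbatim. Read literally,
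their infimum over models can be $-\infty$ at their own strategy, so we use the
time-consistent reading on which their proof relies. Moreover, for $\alpha<1$ the
worst and best cases need separate volatility coefficients. This changes the
Riccati system behind the investment strategy and the value, and leaves the
treaty and the premium unchanged. What their formulas do satisfy for every
$\alpha$, once misprints are removed, is their HJB system. We prove this too.

Our theorems concern bounded predictable strategies, which include the fixed
deviations tested in the proof of GLS, and distortions satisfying
\eqref{Theta}. The Riccati system must be solvable on $[0,T]$. As in GLS, a bound
on $T$ ensures this.

Several ideas are borrowed. Reading the variance from the martingale part of the
expected future gains goes back to \citet{BC10} and \citet{Cz13}. The
claim-by-claim maximization appears in \citet{LLY17}. The affine form of the
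solution and the retention and premium equations are due to GLS. Separate value
processes for the two extreme cases are familiar from $\alpha$-maxmin expected
utility (see \citet{LLX19}), and \citet{BLR20} explain the difference between
mixing the two cases globally and mixing them locally.

Sections 2 and 3 recall the model and the game. Section 4 states the verification
theorem and Section 5 the equilibrium strategies. Section 6 compares them with
the formulas of GLS, and Section 7 concludes. The main proof occupies Appendices
\ref{appA} and \ref{appB}. The other appendices contain the existence results and
the comparison.

\section{Financial Model}
\subsection{Insurance and financial markets}
A filtered probability space with the usual conditions and reference measure
$\mathbb P$ carries a planar Brownian motion $\mathbf W=(W,W_1)$ and a Poisson
random measure $N$ of claims. The compensator of $N$ is $\nu(\dif z)\dif t$,
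where $\nu\ne0$ is a measure on $(0,\infty)$ with
$\int(z+z^2)\dif\nu<\infty$. Cash earns the rate $r\ge0$, and the stock follows
\[
\frac{\dif S}{S}=(r+\xi Y)\dif t+\sqrt Y\dif W,\qquad
\dif Y=\kappa(\delta-Y)\dif t+\sigma\sqrt Y(\rho_0\dif W+\rho\,\dif W_1).
\]
Here $\xi,\kappa,\delta,\sigma>0$, $2\kappa\delta\ge\sigma^2$ and
$\rho=\sqrt{1-\rho_0^2}$.

The ambiguity averse insurer (AAI) charges a safety loading $\theta>0$, retains
$a(t,z)\in[0,z]$ of a claim $z$, and holds the amount $\pi_I$ in the stock. The
ambiguity averse reinsurer (AAR) charges a loading $\eta\ge\theta$, called the
premium, and holds $\pi_R$. A strategy $u=(a,\pi_I)$ or $u=(\eta,\pi_R)$ is
\emph{admissible} if it is predictable and $\pi_I,\pi_R,\eta$ are bounded.

Put $w(t)=e^{r(T-t)}$ and $p=w\pi$. The wealth $X$ of either agent satisfies
\begin{equation}\label{wealth}
\dif(wX)=c\,\dif t-\int\ell\,N(\dif t,\dif z)+p\,(\xi Y\dif t+\sqrt Y\dif W),
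\end{equation}
with the loss $\ell$ and the income $c$ given by
\begin{align*}
\text{AAI:}&\quad \ell=wa, &
c&=(\theta-\eta)w\int z\,\dif\nu+(1+\eta)\int\ell\,\dif\nu,\\
\text{AAR:}&\quad \ell=w(z-a), & c&=(1+\eta)\int\ell\,\dif\nu.
\end{align*}
In both cases $c$ and $p$ are bounded and $0\le\ell\le e^{rT}z$. All expectations
refer to the system started at time $t<T$ from $X(t)=x$ and $Y(t)=y>0$.

\subsection{Ambiguity attitudes}
Let $j(\lambda)=\lambda\ln\lambda-\lambda+1$. A \emph{distortion} is a
predictable pair $\phi=(\psi,\lambda)$, with $\psi(s)\in\mathbb R^2$ and
$\lambda(s,z)>0$, such that for some constant $K$
\begin{equation}\label{Theta}
|\psi|^2\le K(1+Y),\qquad \int\big[j(\lambda)+(z+z^2)\lambda\big]\dif\nu\le K.
\end{equation}
The set of distortions is $\Theta$. In the notation of GLS,
$\psi=(\phi_0,\phi_Y)$ and $\lambda=1-\phi_Z$.

The density process of $\mathbb Q^\phi$ is the stochastic exponential of
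$-\int\psi\cdot\dif\mathbf W+\iint(\lambda-1)\dif\tilde N$, where $\tilde N$ is
the compensated measure. By \citet{LM78}, this exponential is a martingale on any
interval over which $\int(\frac12|\psi|^2+\int j(\lambda)\dif\nu)\dif s$ has a
finite exponential moment of order one. Now
$\exp\{2\kappa(Y(s)-\kappa\delta s)/\sigma^2\}$ is a positive local martingale,
so $\sup_s\E e^{2\kappa Y(s)/\sigma^2}<\infty$. By Jensen's inequality the
criterion holds on all sufficiently short intervals, and hence the density is a
martingale on $[t,T]$.

Under $\mathbb Q^\phi$, the process
$\mathbf W^\phi=\mathbf W+\int\psi\,\dif s$ is a Brownian motion and the
compensated measure is $\tilde N^\phi=N-\lambda\,\nu(\dif z)\dif s$. The
coefficients of $Y$ still have linear growth. The usual Gronwall estimate gives
\begin{equation}\label{moments}
\E^\phi Y(s)^2\le C,\qquad \E^\phi|Y(s)-y|\le C\sqrt{s-t},
\end{equation}
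where $C$ depends on $\phi$ only through $K$.

\section{$\alpha$-Robust Stackelberg Game}
An agent has risk aversion $\gamma>0$, levels of ambiguity
$\beta,\beta_0,\beta_Y>0$, and ambiguity attitude $\alpha\in[\frac12,1]$. Write
$\ha=1-\alpha$ and $D=\operatorname{diag}(\beta_0,\beta_Y)$, and set
\begin{gather*}
h(\phi)=\frac12\psi\cdot D^{-1}\psi+\frac1\beta\int j(\lambda)\dif\nu,\\
J_\pm(u,\phi)=\E^\phi X(T)-\frac\gamma2\Var^\phi X(T)
\pm\E^\phi\int_t^Th(\phi)\dif s.
\end{gather*}
The worst case minimizes $J_+$ and the best case maximizes $J_-$. The agent gives
them the weights $\alpha$ and $\ha$. GLS mark these cases by an underline and an
overline. When $\alpha=1$, all objects and conditions with the index $-$ are
omitted.

The AAI solves its problem for a given premium. The AAR then solves its own
problem, with $a$ given by the AAI's feedback response to $\eta$. When both
agents occur in one formula, the parameters of the AAR are written
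$\alpha_R,\gamma_R,\beta_r,\beta_{r0},\beta_{rY}$, and functions built from them
carry the subscript $R$.

\section{Equilibrium Strategy and Verification Theorem}
Let $u^*$ be a deterministic admissible strategy, and let $\phi^*_\pm\in\Theta$
be in feedback form. Denote by $\Delta^\epsilon_\pm(u,\phi)$ the change in
$J_\pm$ when $(u^*,\phi^*_\pm)$ is replaced by $(u,\phi)$ on $[t,t+\epsilon]$ and
kept afterwards.

\begin{Def}\label{def}
The triple $(u^*,\phi_+^*,\phi_-^*)$ is an equilibrium if, for every $(t,x,y)$,
\begin{enumerate}
\item $\liminf_{\epsilon\downarrow0}\pm\Delta^\epsilon_\pm(u^*,\phi)/\epsilon\ge0$
for both signs and every $\phi\in\Theta$;
\item for every admissible $u$,
\[
\inf_{\phi_+\in\Theta}\ \sup_{\phi_-\in\Theta}\ \limsup_{\epsilon\downarrow0}
\frac{\alpha\Delta_+^\epsilon(u,\phi_+)+\ha\Delta_-^\epsilon(u,\phi_-)}{\epsilon}\le0.
\]
\end{enumerate}
Its value is $V(t,x,y)=\alpha J_+(u^*,\phi_+^*)+\ha J_-(u^*,\phi_-^*)$.
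\end{Def}

Condition (1) says that $\phi_\pm^*$ are time-consistent worst and best cases.
Condition (2) says that no deviation pays once both cases have adjusted to it.
This adapts the definitions of \citet{Pun18} and \citet{LQZ23}. The proof of GLS
also keeps $\phi_\pm^*$ after time $t+\epsilon$.

The cost of a loss $\ell\ge0$ is described by
\[
q(\ell)=\ell+\frac\gamma2\ell^2,\qquad
k_\pm(\ell)=\pm\frac{e^{\pm\beta q(\ell)}-1}{\beta},\qquad
k=\alpha k_++\ha k_-.
\]
Thus $k'(\ell)=(1+\gamma\ell)(\alpha e^{\beta q(\ell)}+\ha e^{-\beta q(\ell)})$.
The second factor is nondecreasing because $\alpha\ge\ha$. Hence $k''>0$, and
$k'$ increases from $1$ to $\infty$.

The gain from investment is described by
\begin{gather*}
v(p,F)=(p+\sigma\rho_0F,\ \sigma\rho F)\in\mathbb R^2,\\
f_\pm(p,A,H)=\xi p-\frac\gamma2|v(p,H)|^2\mp\frac12v(p,A)\cdot Dv(p,A).
\end{gather*}
The function $p\mapsto\alpha f_+(p,A_+,H_+)+\ha f_-(p,A_-,H_-)$ is a concave
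parabola with vertex
\begin{equation}\label{pstar}
p^*=\frac{\xi-\beta_0\sigma\rho_0(\alpha A_+-\ha A_-)
-\gamma\sigma\rho_0(\alpha H_++\ha H_-)}{\gamma+(2\alpha-1)\beta_0}.
\end{equation}
With this $p^*$, the agent's Riccati system is
\begin{align}
A_\pm'&=\kappa A_\pm-f_\pm(p^*,A_\pm,H_\pm), & A_\pm(T)&=0,\label{RA}\\
H_\pm'&=\kappa H_\pm-\xi p^*\pm v(p^*,H_\pm)\cdot Dv(p^*,A_\pm), &
H_\pm(T)&=0.\label{RH}
\end{align}

\begin{Assumption}\label{tail}
With the agent's parameters,
$\int_1^\infty z^2e^{\beta q(e^{rT}z)}\nu(\dif z)<\infty$.
\end{Assumption}

\begin{theorem}[Verification theorem, either agent]\label{ver}
Suppose that Assumption \ref{tail} holds and that \eqref{RA}--\eqref{RH} has a
solution on $[0,T]$. Let $(c^*,\ell^*)$ come from a deterministic admissible
choice of $a$ (for the AAI) or $\eta$ (for the AAR). Suppose that $(c^*,\ell^*)$
is deterministic and maximizes $c-\int k(\ell)\dif\nu$ at every time among the
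agent's choices. Then this choice, the investment $\pi^*=p^*/w$ and the
distortions
\begin{equation}\label{phistar}
\phi^*_\pm=\big(\pm\sqrt Y\,Dv(p^*,A_\pm),\ e^{\pm\beta q(\ell^*)}\big)
\end{equation}
form an equilibrium. With $A=\alpha A_++\ha A_-$, its value is
\begin{equation}\label{value}
V=w(t)x+A(t)y+B(t),\qquad
B(t)=\int_t^T\Big(\kappa\delta A+c^*-\int k(\ell^*)\dif\nu\Big)\dif s.
\end{equation}
\end{theorem}
\begin{proof}See Appendix \ref{appA}.\end{proof}

\section{Equilibrium strategies in the Stackelberg Game}
\subsection{$\alpha$-robust equilibrium strategies of the AAI with given $\eta$}
\begin{theorem}\label{insurer}
Let $\eta\ge\theta$ be a bounded Borel function of time, and suppose that the
AAI's system \eqref{RA}--\eqref{RH} has a solution on $[0,T]$. Then the AAI has
the following equilibrium, whether or not Assumption \ref{tail} holds.
\begin{enumerate}
\item The treaty is of excess-of-loss type:
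$\hat a(t,z;\eta)=a_0(\eta(t))e^{-r(T-t)}\wedge z$.
\item The retention level $a_0=a_0(\eta)$ is the unique positive root of
\begin{equation}\label{retention}
1+\eta=(1+\gamma a_0)\Big[\alpha e^{\beta(a_0+\frac\gamma2a_0^2)}
+\ha e^{-\beta(a_0+\frac\gamma2a_0^2)}\Big].
\end{equation}
\item The investment is $\pi_I^*=e^{-r(T-t)}p^*$, with $p^*$ as in \eqref{pstar}.
\item The value and the distortions are \eqref{value} and \eqref{phistar}, with
$\ell^*=a_0(\eta)\wedge wz$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix \ref{appB}.\end{proof}

\subsection{$\alpha$-robust equilibrium strategies of the AAR}
Eq.~\eqref{retention} reads $1+\eta=k'(a_0)$. Choosing a premium $\eta\ge\theta$
is therefore the same as choosing a retention level $b\ge a_0(\theta)$. Put
\[
G(t,b)=\int\Big[k'(b)\,(w(t)z-b)^+-k_R\big((w(t)z-b)^+\big)\Big]\nu(\dif z),
\qquad b\ge0.
\]

\begin{theorem}\label{reinsurer}
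Suppose that both agents satisfy Assumption \ref{tail} and that the AAR's system
\eqref{RA}--\eqref{RH} has a solution on $[0,T]$. Let $a_0^*(t)$ be the smallest
maximizer of $G(t,\cdot)$ on $[a_0(\theta),\infty)$. Against the response
$\hat a$, the AAR has the following equilibrium.
\begin{enumerate}
\item The premium is $\eta^*=k'(a_0^*)-1$. Whenever $\eta^*(t)>\theta$, it solves
\begin{equation}\label{premium}
\int_{\{wz>a_0\}}\Big\{wz-a_0+\frac{\partial a_0}{\partial\eta}
\big[k_R'(wz-a_0)-(1+\eta)\big]\Big\}\nu(\dif z)=0,
\end{equation}
where $a_0=a_0(\eta)$ and $\partial a_0/\partial\eta=1/k''(a_0)$.
\item The investment is $\pi_R^*=e^{-r(T-t)}p_R^*$.
\item The value and the distortions are \eqref{value} and \eqref{phistar}, with
the AAR's parameters and $\ell^*=(wz-a_0^*)^+$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix \ref{appB}.\end{proof}

Eqs.~\eqref{retention} and \eqref{premium} are those of GLS. They admit only
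$\eta>\theta$. We include the endpoint because the maximum may lie there.

\begin{proposition}\label{exists}
\begin{enumerate}
\item Suppose that both agents satisfy Assumption \ref{tail}. Then $a_0^*$ is
well defined, bounded and Borel. Moreover, for every $t$, Eq.~\eqref{premium} has
a root $\eta>0$ with $\nu\{wz>a_0(\eta)\}>0$.
\item Write \eqref{RA}--\eqref{RH} as $Z'=\kappa Z-P(Z)$, and choose a norm and
constants $c_i>0$ with $|P(Z)|\le c_0+c_1|Z|+c_2|Z|^2$. The system has a unique
solution on $[0,T]$ if
\[
T<\int_0^\infty\frac{\dif\zeta}{(c_0+(c_1-\kappa)\zeta+c_2\zeta^2)^+}.
\]
This holds for every $T$ when $\kappa\ge c_1+2\sqrt{c_0c_2}$.
\end{enumerate}
\end{proposition}
\begin{proof}See Appendix \ref{appC}.\end{proof}

GLS assume only that $\int_1^\infty e^{\varepsilon z^2}\dif\nu<\infty$ for some
$\varepsilon>0$. Their Rayleigh example,
$\nu(z,\infty)=\lambda_0e^{-z^2/\varsigma^2}$, shows that the premium problem
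needs more. Here Assumption \ref{tail} means
$\beta\gamma\varsigma^2e^{2rT}<2$. If the AAR violates this strictly, the
integral in \eqref{premium} diverges at $t=0$. Suppose that only the AAI violates
it. Up to constant factors, as $b\to\infty$,
\[
k'(b)\sim b\,e^{\beta q(b)},\qquad
\int(e^{rT}z-b)^+\dif\nu\sim b^{-1}e^{-b^2e^{-2rT}/\varsigma^2}.
\]
So $G(0,b)\to\infty$, and there is no maximizer.

\section{Comparison with the original formulas}
We read GLS with the following misprints corrected, along with a few stray
subscripts and an undefined measure $\nu_1$ in the wealth equations. A factor
$\rho_0$ is missing from the mixed derivative in the generators and from the
terms containing $A+H$ in the equations for $H$. In $B$ and $B_R$,
$\kappa\lambda$ stands for $\kappa\delta$. In $\pi_R^*$, $\beta_{rY}$ stands for
$\beta_{r0}\rho_0$. In $B_R$ and $\phi_{rZ}$, the retained loss stands for the
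ceded loss.

Their formulas are then \eqref{pstar}, \eqref{RH}, \eqref{phistar} and
\eqref{value}, with both $A_+$ and $A_-$ replaced by a single function $A$
satisfying
\begin{equation}\label{old}
A'=\kappa A-\alpha f_+(p^*,A,H_+)-\ha f_-(p^*,A,H_-),\qquad A(T)=0.
\end{equation}
Proposition \ref{exists}(2) and its proof apply to this system as well. For
$\alpha=1$ the two systems coincide, so Section 5 gives exactly their strategy,
value and worst case. For $\rho_0=0$ the strategies coincide for every $\alpha$.

\begin{proposition}\label{compare}
In the setting of Theorem \ref{insurer} or \ref{reinsurer}, suppose instead that
the three-equation system has a solution on $[0,T]$. Let $u^*$, $\phi^*_\pm$ and
$V$ be given by the formulas of GLS.
\begin{enumerate}
\item There are functions $g_\pm$ with $g_\pm(T,x,y)=x$ such that their extended
HJB system
\begin{gather*}
\sup_u\Big\{\alpha\inf_\phi\mathcal H_++\ha\sup_\phi\mathcal H_-\Big\}=0,
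\qquad\mathcal A^{u^*,\phi^*_\pm}g_\pm=0,\\
\mathcal H_\pm=\mathcal A^{u,\phi}V-\frac\gamma2\mathcal A^{u,\phi}g_\pm^2
+\gamma g_\pm\mathcal A^{u,\phi}g_\pm\pm h(\phi),
\end{gather*}
holds for almost every $t$, and for every $t$ if the premium is continuous. Here
$\mathcal A^{u,\phi}$ is the space-time generator of $(X,Y)$. The optimizations
are pointwise and are attained at $u^*$ and $\phi_\pm^*$.
\item If $\alpha<1$, the functions $V$ and
$\alpha J_+(u^*,\phi_+^*)+\ha J_-(u^*,\phi^*_-)$ are different.
\item If $|\rho_0|<1$ and $t$ is close to $T$, then
$\inf_\phi J_+(u^*,\phi)=-\infty$, even over bounded feedback distortions.
\end{enumerate}
\end{proposition}
\begin{proof}See Appendix \ref{appD}.\end{proof}

Part (2) traces to one step in Appendix A of GLS. There the generators of the two
cases are taken to agree on $J_--J_+$ because this difference does not depend on
$x$. It does depend on $y$, and the two cases give $Y$ different drifts. Part (3)
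is the reason why Definition \ref{def} perturbs the distortions locally.

\section{Conclusion}
Under the assumptions of Section 5, the equilibrium of the game follows from one
expansion of the criterion and pointwise optimization. The treaty and the premium
are governed by the convex functions $k$ and $k_R$, and satisfy the equations of
GLS wherever the premium exceeds $\theta$. The investment is the vertex of a
parabola. For $\alpha<1$ it requires one pair of Riccati equations for each
extreme case.

\appendix
\section{Proof of Theorem \ref{ver}}\label{appA}
Fix an admissible $u$ and $\phi\in\Theta$. For $F\in C^1[0,T]$ with $F(T)=0$,
It\^o's formula for $wX+FY$ and \eqref{wealth} give
\begin{equation}\label{ito}
X(T)=w(t)x+F(t)y+\int_t^T\mu_F\,\dif s+M_F(T),
\end{equation}
where $M_F(t)=0$ and
\begin{align*}
\mu_F&=c+\kappa\delta F+(F'-\kappa F+\xi p)Y-\sqrt Y\,v(p,F)\cdot\psi
-\int\ell\lambda\,\dif\nu,\\
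\dif M_F&=\sqrt Y\,v(p,F)\cdot\dif\mathbf W^\phi-\int\ell\,\tilde N^\phi(\dif s,\dif z).
\end{align*}
The predictable quadratic variation of $M_F$ grows at the rate
$\Gamma_F=Y|v(p,F)|^2+\int\ell^2\lambda\,\dif\nu$. By \eqref{Theta} we have
$|\mu_F|+\Gamma_F\le C(1+Y)$, so $M_F$ is a square-integrable
$\mathbb Q^\phi$-martingale by \eqref{moments}. For two such functions $A$ and
$H$, define the \emph{local gain}
\[
L_\pm(u,\phi)=\mu_A-\frac\gamma2\Gamma_H\pm h(\phi).
\]

\begin{lemma}\label{key}
Let $0\le\epsilon\le T-t$, and suppose that $\mu_H$ is deterministic on
$(t+\epsilon,T]$. Then
\[
\Big|J_\pm(u,\phi)-w(t)x-A(t)y-\E^\phi\int_t^TL_\pm(u,\phi)\dif s\Big|
\le C\epsilon^{3/2},
\]
where $C$ depends on $(u,\phi)$ only through $K$ and the bounds on $c$ and $p$.
\end{lemma}
\begin{proof}
For the mean, take expectations in \eqref{ito} with $F=A$. For the variance, take
$F=H$. Then $X(T)$ is a constant plus $I+M_H(T)$, where
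$I=\int_t^{t+\epsilon}\mu_H\dif s$ is known at time $t+\epsilon$. Hence
\[
\Var^\phi X(T)=\E^\phi\int_t^T\Gamma_H\dif s
+2\E^\phi\big[I\,M_H(t+\epsilon)\big]+\Var^\phi I.
\]
By \eqref{moments}, $\|I\|_2\le C\epsilon$ and
$\|M_H(t+\epsilon)\|_2\le C\sqrt\epsilon$. The Cauchy--Schwarz inequality
finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ver}]
Use $(A,H)=(A_\pm,H_\pm)$ in $L_\pm$. The terms of $L_\pm$ that contain $\phi$
are
\[
\pm\frac12\psi\cdot D^{-1}\psi-\sqrt Y\,v(p,A_\pm)\cdot\psi
+\int\Big[\pm\frac{j(\lambda)}\beta-q(\ell)\lambda\Big]\dif\nu.
\]
They are convex for the sign $+$ and concave for the sign $-$, and $j'=\ln$. So
$L_+$ is minimal and $L_-$ is maximal at
$\phi_\pm[u]=(\pm\sqrt Y\,Dv(p,A_\pm),\,e^{\pm\beta q(\ell)})$, where
\begin{equation}\label{opt}
L_\pm(u,\phi_\pm[u])=c+\kappa\delta A_\pm-\int k_\pm(\ell)\dif\nu
+\big[A_\pm'-\kappa A_\pm+f_\pm(p,A_\pm,H_\pm)\big]Y.
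\end{equation}
For these distortions the integrand in \eqref{Theta} is at most $Cz$ for $z\le1$
and at most $Cz^2(1+\lambda)$ for $z>1$. Thus $\phi_\pm[u]\in\Theta$ by
Assumption \ref{tail}, which also bounds $\int k_+(\ell)\dif\nu$.

Note that $\phi_\pm^*=\phi_\pm[u^*]$. Along $(u^*,\phi_\pm^*)$, the coefficient
of $Y$ vanishes in $\mu_{H_\pm}$ by \eqref{RH}, and in
$L_\pm^*=L_\pm(u^*,\phi_\pm^*)$ by \eqref{RA}. Both are therefore deterministic,
and Lemma \ref{key} with $\epsilon=0$ gives \eqref{value}. Applying the lemma to
the perturbed pair and subtracting, we get
\begin{equation}\label{delta}
\Delta_\pm^\epsilon(u,\phi)=\E^\phi\int_t^{t+\epsilon}
\big[L_\pm(u,\phi)-L_\pm^*\big]\dif s+O(\epsilon^{3/2}).
\end{equation}
For $u=u^*$ this proves condition (1) of Definition \ref{def}.

For condition (2), take $\phi_+=\phi_+[u]$. For any $\phi_-$, bound
$L_-(u,\phi_-)$ above by $L_-(u,\phi_-[u])$. By \eqref{opt}, the integrands in
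\eqref{delta} become $m_\pm+n_\pm Y$, with the bounded processes
\[
m_\pm=c-c^*-\int\big[k_\pm(\ell)-k_\pm(\ell^*)\big]\dif\nu,\qquad
n_\pm=f_\pm(p,A_\pm,H_\pm)-f_\pm(p^*,A_\pm,H_\pm).
\]
Replacing $Y$ by $y$ costs $O(\epsilon^{3/2})$ by \eqref{moments}. The integrands
are then bounded. Replacing $\E^{\phi_\pm}$ by $\E$ costs $o(\epsilon)$, because
the density martingales at time $t+\epsilon$ tend to $1$ in $L^1$. Hence
\[
\alpha\Delta_+^\epsilon(u,\phi_+)+\ha\Delta_-^\epsilon(u,\phi_-)\le
\E\int_t^{t+\epsilon}\big[(\alpha m_++\ha m_-)+(\alpha n_++\ha n_-)y\big]\dif s
+o(\epsilon).
\]
Both terms of the integrand are nonpositive, by the choice of $(c^*,\ell^*)$ and
of $p^*$.
\end{proof}

\section{Proofs of Theorems \ref{insurer} and \ref{reinsurer}}\label{appB}
\begin{proof}[Proof of Theorem \ref{insurer}]
Up to a term that does not depend on $a$, the quantity $c-\int k(\ell)\dif\nu$
equals $\int[(1+\eta)\ell-k(\ell)]\dif\nu$. The integrand increases until
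$k'(\ell)=1+\eta$, which is \eqref{retention}, and decreases afterwards. Its
maximizer on $[0,wz]$ is $\ell^*=a_0\wedge wz$. Under Assumption \ref{tail},
Theorem \ref{ver} now gives all the claims.

Without that assumption, $\phi_\pm^*$ and $\phi_-[u]$ still lie in $\Theta$,
since their $\lambda$ is bounded. Only the response $\phi_+$ to a deviation has
to change. Choose $\bar\ell>0$ with $\alpha e^{\beta q(\bar\ell)}\ge1+\sup\eta$,
and use $\lambda=e^{\beta q(\ell\wedge\bar\ell)}$ in $\phi_+$. In $m_+$ this
replaces $k_+(\ell)$ by
\[
\tilde k_+(\ell)=k_+(\ell\wedge\bar\ell)
+e^{\beta q(\bar\ell)}\big(q(\ell)-q(\bar\ell)\big)^+,
\]
so $m_+$ is bounded. The function
$(1+\eta)\ell-\alpha\tilde k_+(\ell)-\ha k_-(\ell)$ is the old integrand on
$[0,\bar\ell]$ and is nonincreasing afterwards. Thus $\alpha m_++\ha m_-\le0$
still holds, and the proof in Appendix \ref{appA} applies.
\end{proof}

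\begin{proof}[Proof of Theorem \ref{reinsurer}]
With $b=a_0(\eta)$, the AAR has $\ell=(wz-b)^+$ and
$c-\int k_R(\ell)\dif\nu=G(t,b)$. The premium $\eta^*$ is admissible by
Proposition \ref{exists}(1), so Theorem \ref{ver} applies.

It remains to derive \eqref{premium}. By dominated convergence, the one-sided
derivatives of $G(t,\cdot)$ at $b>0$ are
\begin{align*}
\partial^+G&=\int_{\{wz>b\}}\big[k''(b)(wz-b)-k'(b)+k_R'(wz-b)\big]\dif\nu,\\
\partial^-G&=\partial^+G-(k'(b)-1)\,\nu\{wz=b\}.
\end{align*}
At an interior maximum $0\le\partial^-G\le\partial^+G\le0$. Dividing
$\partial^+G=0$ by $k''(b)$ gives \eqref{premium}.
\end{proof}

\section{Proof of Proposition \ref{exists}}\label{appC}
\begin{proof}
(1) The function $G$ is jointly continuous by dominated convergence. Let
$\Sigma_t(b)=\int(wz-b)^+\dif\nu$. By Assumption \ref{tail}, both
$k'(b)\Sigma_t(b)$ and $e^{\beta_rq_R(b)}\Sigma_t(b)$ tend to $0$ as
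$b\to\infty$, uniformly in $t$. The first of these bounds $G$ from above.

Suppose that $\nu$ has unbounded support. Given $n\ge1$, let $b$ maximize
$e^{\beta_rq_R}\Sigma_t$ on $[n,\infty)$. Since
$q_R(b+s)-q_R(b)\ge q_R(s)+\gamma_Rs$ and
$k_R(\ell)=\ell+\int_0^\infty k_R''(s)(\ell-s)^+\dif s$, we have
\begin{align*}
G(t,b)&=(k'(b)-1)\Sigma_t(b)-\int_0^\infty k_R''(s)\Sigma_t(b+s)\dif s\\
&\ge\Sigma_t(b)\Big[k'(b)-1-\int_0^\infty k_R''(s)
e^{-\beta_r(q_R(s)+\gamma_Rs)}\dif s\Big].
\end{align*}
The last integral is finite, because
$k_R''(s)\le C(1+s^2)e^{\beta_rq_R(s)}$. So $G(t,b)>0$ for large $n$. The
function $t\mapsto\sup_{b\ge a_0(\theta)}G(t,b)$ is thus positive and lower
semicontinuous, hence bounded away from $0$. It follows that maximizers exist and
lie in one compact interval.

If $\nu$ has bounded support, $G$ vanishes for all large $b$, so the smallest
maximizer again exists and lies in one compact interval. Also $G(t,b)>0$ for $b$
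slightly below $w\max\operatorname{supp}\nu$, since $k_R'(0)=1<k'(b)$.

In both cases $a_0^*$ is bounded. Limits of maximizers are maximizers, so $a_0^*$
is lower semicontinuous and hence Borel. Finally,
$G(t,0)=\int[wz-k_R(wz)]\dif\nu<0$. Therefore $G(t,\cdot)$ has a positive
interior maximum on $[0,\infty)$. The derivative computation in Appendix
\ref{appB} gives \eqref{premium} there.

(2) In reversed time, the upper right derivative of $|Z|$ is at most
$c_0+(c_1-\kappa)|Z|+c_2|Z|^2$. So $|Z|\le\zeta$, where
$\dot\zeta=c_0+(c_1-\kappa)\zeta+c_2\zeta^2$ and $\zeta(0)=0$. The stated
integral is the life span of $\zeta$. It is infinite when the quadratic has a
positive root. Local existence and uniqueness hold because $P$ is a polynomial.
\end{proof}

\section{Proof of Proposition \ref{compare}}\label{appD}
\begin{proof}
(1) Along $(u^*,\phi_\pm^*)$ the drift $\mu_{H_\pm}$ is deterministic. With this
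drift, put $g_\pm=wx+H_\pm y+\int_t^T\mu_{H_\pm}\dif s$. Then
$\mathcal A^{u^*,\phi_\pm^*}g_\pm=0$. For any $(u,\phi)$ we have
$\mathcal AV=B'+\mu_A$ and
$\mathcal Ag_\pm^2-2g_\pm\mathcal Ag_\pm=\Gamma_{H_\pm}$. Thus
$\mathcal H_\pm=B'+L_\pm$, with $L_\pm$ built from $(A,H_\pm)$. The pointwise
optimizations are those of Appendices \ref{appA} and \ref{appB} with $A_\pm=A$.
The optimum is $0$ by \eqref{opt}, \eqref{old} and the definition of $B$.

(2) Put $\omega=\sigma\rho_0\beta_0p^*+\sigma^2(\beta_0\rho_0^2+\beta_Y\rho^2)A$,
and let $\tilde A_\pm$ solve the linear equations
\[
\tilde A_\pm'-\kappa\tilde A_\pm+f_\pm(p^*,A,H_\pm)\mp\omega(\tilde A_\pm-A)=0,
\qquad\tilde A_\pm(T)=0.
\]
The left side is the coefficient of $Y$ in the local gain
$L_\pm(u^*,\phi_\pm^*)$ built from $(\tilde A_\pm,H_\pm)$. By Lemma \ref{key}
with $\epsilon=0$, the slope of $J_\pm(u^*,\phi_\pm^*)$ in $y$ is
$\tilde A_\pm$. Suppose that $\alpha\tilde A_++\ha\tilde A_-\equiv A$. Averaging
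the two equations and using \eqref{old} gives
\[
2\alpha\ha\,\omega\,(\tilde A_+-\tilde A_-)\equiv0.
\]
However, $p^*(T)>0$ and $(\tilde A_+-\tilde A_-)'(T)=\beta_0p^*(T)^2>0$. If
$\rho_0\ne0$ then $\omega(T)\ne0$. If $\rho_0=0$ then
$\omega'(T)=-\sigma^2\beta_Y\xi p^*(T)/2\ne0$. So the product is nonzero just
before $T$, a contradiction.

(3) Take $t$ such that $p^*>0$ on $[t,T]$. Choose $b$ such that
$E=\{\max_{[t,T]}Y\le b\}$ has positive probability, and put
$\chi(Y)=1\wedge(Y-b)^+$. Let $\E^n$ correspond to $\psi=(0,-n\chi(Y))$ and
$\lambda=1$. The penalty is at most $n^2T/(2\beta_Y)$.

This distortion increases the drift of $Y$. Two scalar diffusions with the same
starting point, Brownian motion and $\frac12$-H\"older diffusion coefficient are
ordered if their drifts are continuous and ordered and one of the drifts is
Lipschitz \citep[Proposition 5.2.18]{KS91}. Hence
$\E^n\chi(Y(s))\ge\E\chi(Y(s))$. The latter is positive for $s>t$, since $Y(s)$
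has a scaled noncentral chi-square law under $\mathbb P$.

As $4\kappa\delta\ge\sigma^2$, the process $\sqrt Y$ has drift at least
$\frac12(\sigma\rho n\chi(Y)-\kappa\sqrt Y)$, and its diffusion coefficient is
constant. Therefore
\[
\E^n\sqrt{Y(s)}\ge\frac{\sigma\rho n}2\int_t^se^{-\kappa(s-\tau)/2}\,
\E\chi(Y(\tau))\,\dif\tau.
\]
By Jensen's inequality, the mean
$x_n=\E^nX(T)=\text{const}+\xi\int_t^Tp^*\,\E^nY\dif s$ is at least a positive
multiple of $n^2$ for large $n$.

On $E$ the density equals $1$. So neither the probability of $E$ nor
$\bar x=\E^n[X(T)\mid E]$ depends on $n$, and
$\Var^nX(T)\ge\mathbb P(E)(x_n-\bar x)^2$. Thus
\[
J_+\le x_n-\frac\gamma2\mathbb P(E)(x_n-\bar x)^2+\frac{n^2T}{2\beta_Y}
\longrightarrow-\infty.\qedhere
\]
\end{proof}

\end{document}
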